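# Layer-Wise Training Turns Linear Separability into Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained past zero error tend toward "neural collapse": the features of each class concentrate at one point, and these points form a symmetric frame. The tendency strengthens with depth, but usually halts short of exact collapse. Tirer, Huang and Niles-Weed modeled both facts by tying free feature variables to those of the preceding layer with a quadratic penalty. In this paper we remove the free variables. We study ordinary layers (linear map, batch normalization, ReLU) that are added one at a time and trained with squared loss and small weight decay.

For $K$ classes, we prove that $K$ neurons per layer suffice: as long as the features remain linearly separable with a margin, they converge to exact collapse. The rate is $O(1/\text{depth})$ independently of the number of samples, and is geometric on a finite training set. For non-separable data we identify the plateau: when it is small, the limiting within-class variability equals the network's margin error up to constant factors. We also show that every training set without conflicting labels collapses exactly at small enough weight decay, given either one wide layer or width $K+1$ with input skip connections. Examples show that the rates are sharp, and that training each layer to optimality can block collapse permanently.

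## 1. Introduction

Papyan et al. (2020) observed that deep classifiers develop a simple geometry when training continues after the training error has vanished. The last-layer features of each class concentrate around their mean (NC1). The centered means approach a simplex equiangular tight frame (NC2). The classifier aligns with the means (NC3). This behavior, called neural collapse (NC), also occurs with the mean squared error (MSE) loss (Han et al., 2022).

Most of its theory uses the unconstrained features model (UFM), in which the feature vector of every sample is a separate optimization variable (Mixon et al., 2020; Zhu et al., 2021; Tirer & Bruna, 2022). The minimizers of a UFM are exactly collapsed whatever the data are. In actual networks, collapse builds up over the layers (Galanti et al., 2022; He & Su, 2023) and levels off at a plateau that depends on the data.

Tirer et al. (2023) addressed this discrepancy by penalizing the distance between the free features and those of the preceding layer. They proved that one optimization step lowers the within-class variability, and interpreted repeated steps as layer-wise training. They illustrated this with a network of linear, batch normalization and ReLU layers trained one at a time.

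In their model, each sample still moves individually, using its own label. An actual layer applies one map to all samples, and may have far fewer parameters than there are samples. This leaves two questions. Do actual layers produce collapse? If they stop short of it, what determines where?

We answer both questions for layer-wise training with the MSE loss. Our main contributions are:

- We prove that one added layer of $K$ neurons brings any separable features closer to collapse by a definite amount. Iterating gives exact NC1, NC2 and NC3, at a rate that involves neither the sample size nor the input dimension. To our knowledge, this is the first proof of collapse for trained nonlinear networks that assumes only separability and does not let the network grow with the sample.
- We characterize the plateau for arbitrary data. The limiting gap to the UFM optimum is bounded above and below in terms of the fraction of samples that lack a margin. So is the limiting NC1 metric, once this fraction is small.
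- We bound the plateau by the weight decay times a complexity of the dataset. It is exactly zero when this product is at most of order $1/n$, where $n$ is the class size.
- We give examples showing that both convergence rates and the order $1/n$ are sharp. In one of them, exactly optimized layers never collapse, while an arbitrarily small departure from optimality gives collapse in two layers.

## 2. Background

Consider $K\ge2$ classes with $n$ samples each, and let $Y=I_K\otimes\mathbf 1_n^\top$ be the label matrix. The UFM with the MSE loss is

$$
\min_{W,H}\ \frac1{2Kn}\|WH-Y\|_F^2+\frac{\lambda_W}{2K}\|W\|_F^2+\frac{\lambda_H}{2Kn}\|H\|_F^2,\tag{1}
$$

where $H\in\mathbb R^{d\times Kn}$ holds the features and $W\in\mathbb R^{K\times d}$ is the classifier.

**Theorem 2.1** (Tirer & Bruna, 2022, Theorem 3.1). *Let $d\ge K$ and $c:=\sqrt{\lambda_W\lambda_H}\in(0,1)$. Every minimizer of (1) satisfies $H=M\otimes\mathbf 1_n^\top$, where $M^\top M=(1-c)\sqrt{\lambda_W/\lambda_H}\,I_K$ and $W=\sqrt{\lambda_H/\lambda_W}\,M^\top$.*

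We call this structure *exact collapse*. The class means are orthogonal and of equal length, so after centering they form a simplex equiangular tight frame.

Tirer et al. (2023) add $\frac{\beta}{2Kn}\|H-H_0\|_F^2$ to (1), where $H_0$ represents the preceding layer. For large $\beta$, they show that the minimizer has a smaller NC1 metric than $H_0$. This holds even when samples of different classes coincide in $H_0$, so the model does not detect what an actual layer cannot do. S. Wang et al. (2024) study a multilayer version, and obtain depthwise monotonicity by assuming that features move along straight lines.

Several results avoid free features. Depthwise laws are known for linear networks (P. Wang et al., 2023; Gawade et al., 2026). For nonlinear networks, Jacot et al. (2024) use a wide first layer and a linear head. Súkeník et al. (2025) treat global minimizers of very deep residual networks, using a separate group of blocks for each sample. Zangrando et al. (2024) use a first layer as wide as the sample. Results for shallow networks need large dimension or width, or strongly structured data (Hong & Ling, 2024; Min et al., 2025). The closest layer-wise result that we know concerns deep recursive feature machines, whose layers are built from kernel regression (Beaglehole et al., 2024).

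## 3. Problem Setup

**Notation.** Let $(x,y)$ be a random pair. The input $x\in\mathbb R^{d_0}$ is square integrable, and may be the output of any fixed backbone. The label $y\in\mathbb R^K$ is one-hot, its class index is $\kappa$, and each class has probability $1/K$. We say "on a training set" when the law is uniform on $Kn$ samples. All other statements also hold for population distributions.

We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the ReLU, and $u_-=\sigma(-u)$. For random vectors, set

$$
\langle u,v\rangle=K\,\mathbb E[uv^\top],\qquad \|u\|^2=K\,\mathbb E|u|^2 .
$$

With this normalization, $\langle y,y\rangle=I_K$.

**Layers.** A neuron with input $h$ computes $\sigma(\zeta)$, where

$$
\zeta=a\,\frac{u^\top h-\mathbb E[u^\top h]}{\operatorname{std}(u^\top h)}+b .
$$

The pre-activation $\zeta$ can be any affine function of $h$, and $a^2+b^2=\mathbb E\zeta^2$. Thus weight decay on $(a,b)$ is exactly a quadratic penalty on $\zeta$. This link is also used by Ergen & Pilanci (2021) and Pan & Cao (2023). We omit weight decay on $u$, since rescaling $u$ makes it arbitrarily small without changing the neuron.

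Each layer has width $d\ge K$, pre-activations $z_\ell$ and features $h_\ell=\sigma(z_\ell)$. Let $S_0$ be the space of affine functions of $x$. Let $S_\ell$ be the space of affine functions of $h_\ell$ in a *plain* network, and of $(h_\ell,x)$ in a network *with skip connections*. The coordinates of $z_{\ell+1}$ range over $S_\ell$.

A new layer is trained together with a classifier $W$, using the coefficients of (1). Rescaling $z$ and $W$ reciprocally makes both coefficients equal to $c=\sqrt{\lambda_W\lambda_H}$. After multiplying by $2K$, the objective is

$$
J(W,z)=\|W\sigma(z)-y\|^2+c\|W\|_F^2+c\|z\|^2 .\tag{2}
$$

Throughout, we assume $0<c\le1/(4K^2)$.

**Distance to collapse.** Write $h=\sigma(z)$ and $f=Wh$, and let $M=\langle h,y\rangle$ be the matrix of class means. With $\Sigma_W$ and $\Sigma_B$ the within- and between-class covariances of $h$, define

$$
NC_1=\frac{\operatorname{Tr}\Sigma_W}{\operatorname{Tr}\Sigma_B},\qquad NC_2=\|M^\top M-(1-c)I_K\|_F,\qquad NC_3=\|W-M^\top\|_F .
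$$

All three are controlled by the *excess* $\mathcal E=J-K(2c-c^2)$, which is the gap to the UFM optimum.

**Lemma 3.1.** *For every $(W,z)$,*

$$
\mathcal E=\|f-(1-c)y\|^2+c\|h-W^\top y\|^2+c\|z_-\|^2 .\tag{3}
$$

*If $\mathcal E\le c/100$, then $NC_1\le2\mathcal E/c$ and $NC_2,NC_3\le2\sqrt{\mathcal E/c}$.*

The proof is in Appendix A.

**Training.** We do not need each layer to be optimized exactly. It only has to compete with one layer given in closed form.

**Definition 3.2** (Reference layer). Let $S$ be a finite-dimensional space of square-integrable functions that contains the constants. Let $p_k$ be the least-squares projection of $y_k$ onto $S$, and set

$$
\alpha_k=1-c/\|p_k\|,\qquad w_k=(\alpha_k\|p_k\|)^{1/2}.
$$

The *reference layer* on $S$ has $K$ neurons, with pre-activations $\alpha_kp_k/w_k$ and classifier $\operatorname{diag}(w_1,\dots,w_K)$. We denote its excess by $\mathcal E^{\rm ref}(S)$.

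Since $S$ contains the constants, $\|p_k\|\ge K^{-1/2}$, and so $\alpha_k>0.9$.

**Definition 3.3** (Admissible training). Let $\mathcal E_\ell$ be the excess after layer $\ell$ has been trained. Training is *admissible* if $\mathcal E_{\ell+1}\le\mathcal E^{\rm ref}(S_\ell)$ for $\ell\ge0$, and $\mathcal E_{\ell+1}\le\mathcal E_\ell$ for $\ell\ge1$.

The second inequality is met by the copy layer $z_{\ell+1}=h_\ell$ (cf. Belilovsky et al., 2019). Hence exact minimization of (2) is admissible. So is starting from the better of the copy layer and the reference layer and then running any descent method. Our proofs for admissible training also allow that method to retrain the earlier layers. In that case, $h_\ell$ denotes the last layer of the $\ell$-th network.

## 4. Decrease in the Distance to Collapse

This section shows that separability can replace the assumption of free features.

**Definition 4.1.** A space $S$ has *margin* $\gamma\in(0,1]$ if there is $g\in S^K$ with $\mathbb E|g|^2\le1$ such that $g_\kappa-g_k\ge\gamma$ almost surely for all $k\ne\kappa$.

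The classifier $g$ need not be the trained one, and the training procedure does not know it. Our main result, proved in Appendix B, applies to features produced by any network.

**Theorem 4.2.** *Let $(W,z)$ have excess $\mathcal E\le K$. Let $S$ contain the constants and the coordinates of $\sigma(z)$. If $S$ has margin $\gamma$ and $c\le\gamma^2/(4K^2)$, then*

$$
\mathcal E^{\rm ref}(S)\le\mathcal E-\frac{\gamma^2}{4K^2}\,\mathcal E^2 .
$$

*On a training set, we also have*

$$
\mathcal E^{\rm ref}(S)\le\Big(1-\frac{\gamma^2}{32K^2n}\Big)\mathcal E .
$$

In particular, under these hypotheses, a network that cannot be improved by one more layer of $K$ neurons is exactly collapsed.

The mechanism is as follows. The least-squares scores $p_k$ sum to one, and their residual is orthogonal to every linear classifier. If the scores were nonnegative and different from the labels, they would certify that the classes are not separable. Separable features therefore force some scores to be negative until the labels are fitted exactly. The ReLU removes these negative parts, which lowers the loss and gives the next layer a new space to work in.

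**Remark.** Using the signs of least-squares residuals to certify non-separability goes back to Ho & Kashyap (1965). Alternating least squares with clipping appears in Agarwal et al. (2014), and passing least-squares predictions through ReLU layers in Chatterjee et al. (2017). Here we need a quantitative certificate. We also need the cost of replacing arbitrary features by $K$ neurons to be of second order in the least-squares error, since a first-order cost would outweigh the gain near collapse.

Iterating the theorem gives the depthwise result, proved in Appendix C.

**Corollary 4.3.** *Let training be admissible and $c\le\gamma^2/(4K^2)$. If $m\ge1$ of the spaces $S_1,\dots,S_\ell$ have margin $\gamma$, then*

$$
\mathcal E_{\ell+1}\le\frac{4K^2}{\gamma^2m},\qquad\text{and on a training set also}\qquad \mathcal E_{\ell+1}\le K\Big(1-\frac{\gamma^2}{32K^2n}\Big)^m .
$$

*Moreover:*

1. *If the network has skip connections and $S_0$ has margin $\gamma$, these bounds hold with $m=\ell$.*
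2. *On a training set with $c\le1/(16K^2)$, if $\mathcal E_j\le1/(16n)$ for some $j$, then every $S_\ell$ with $\ell\ge j$ has margin $1/2$.*
3. *On a training set, $NC_1,NC_2,NC_3\to0$ if and only if infinitely many $S_\ell$ have margin $2K\sqrt c$.*

The first bound does not involve $n$, $d$ or $d_0$. It therefore applies when the samples far outnumber the parameters, and to training on the population risk. Item 3 gives a dichotomy: either the features collapse exactly, or their margin eventually stays below $2K\sqrt c$.

**Remark.** For bounded inputs, a plain network can imitate skip connections with $d_0$ extra neurons $\delta_\ell\,\sigma(x_j+R)$, where $R$ is large and the classifier ignores them. The spaces $S_\ell$ are then those of the network with skip connections, and the excess changes by $O(\delta_\ell^2)$. The penalty of Tirer et al. (2023) has a similar effect, since it shrinks unused directions without deleting them.

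## 5. Analysis of the Plateau

We now drop separability. Under admissible training, $\mathcal E_\ell$ decreases to a limit $\mathcal E_\infty$. Let $f_\ell$ be the output at depth $\ell$, and define its margin error by

$$
\varepsilon_\ell(\gamma)=\mathbb P\Big(f_{\ell,\kappa}-\max_{k\neq\kappa}f_{\ell,k}<\gamma\Big).
$$

The following theorem is proved in Appendix D.

**Theorem 5.1.** *Let training be admissible, $0<\gamma\le1/2$ and $c\le\gamma^2/(100K^2)$. For every data distribution,*

$$
\frac K9\,\limsup_\ell\varepsilon_\ell(\gamma)\ \le\ \mathcal E_\infty\ \le\ \frac{9K}{\gamma}\,\liminf_\ell\varepsilon_\ell(\gamma).
$$

*If $\mathcal E_\infty\le1/20$, then also*

$$
\frac{\mathcal E_\infty}{3(K-1)}\le\liminf_\ell NC_1\le\limsup_\ell NC_1\le\frac{3\,\mathcal E_\infty}{K-1},\qquad \limsup_\ell\,\max\{NC_2,NC_3\}\le7\mathcal E_\infty .
$$

Combining the two parts, whenever $\liminf_\ell\varepsilon_\ell(\gamma)\le\gamma/(180K)$ we get

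$$
\frac1{27}\limsup_\ell\varepsilon_\ell(\gamma)\le\liminf_\ell NC_1\le\limsup_\ell NC_1\le\frac{54}\gamma\liminf_\ell\varepsilon_\ell(\gamma).
$$

Thus, up to constants, the data and the hyperparameters affect the plateau only through the fraction of samples that the network fails to separate. Unlike Lemma 3.1, these bounds contain no factor $1/c$.

Next, we bound the plateau in terms of the data. Suppose the labels have a representation

$$
y=\sum_{j=1}^r v_j\,\sigma(\zeta_j),\qquad v_j\in\mathbb R^K,\quad\zeta_j\in S_0,\quad\sum_j|v_j|\,\|\zeta_j\|\le\mathcal C .\tag{4}
$$

Every training set without conflicting labels has one with $r\le Kn$: project the inputs onto a generic line and interpolate piecewise linearly. The number $\mathcal C$ measures the complexity of the dataset.

**Theorem 5.2.** *Assume (4) and $c\le1/(24\mathcal C^2)$. Consider either of the following networks.*

1. *A plain, admissibly trained network, preceded by one layer of width at least $r$ that minimizes (2).*
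2. *A network with skip connections and width $d\ge K+1$, each of whose layers minimizes (2).*

*Then for all $\ell\ge1$,*

$$
\mathcal E_{\ell+1}\le\max\big\{24\,\mathcal C^2/\ell,\ 4\sqrt K\,c\,\mathcal C\big\}.
$$

*On a training set with $c\,\mathcal C\le1/(64\sqrt K\,n)$, the metrics $NC_1,NC_2,NC_3$ converge to zero geometrically.*

The proof is in Appendix E. In the last statement $c$ is fixed and positive, so the plateau vanishes exactly without sending the weight decay to zero.

## 6. Examples

We give two solvable examples with $K=2$, both proved in Appendix F. The first shows that collapse can be as gradual as Corollary 4.3 allows.

**Proposition 6.1.** *Let $c\le1/64$ and $n\ge2$. Let class 1 consist of $n-1$ copies of $x=1$ and one copy of $x=1/2$, and let class 2 be its mirror image. The plain network of reference layers is admissible, every $S_\ell$ has margin $1/2$, and*

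$$
\mathcal E_\ell\ge\frac1{5n}\Big(1-\frac1n\Big)^{2\ell+1}.
$$

So the ratio $1-\Theta(1/n)$ cannot be improved over the class of admissible procedures. Taking $n=2\ell+2$ gives $\mathcal E_\ell\ge1/(30(\ell+1))$, so the same holds for the sample-independent rate.

The second example has six distinct inputs $x=(s,\xi)$. The sign $s=\pm1$ is uniform. Independently, $\xi=0$ with probability $\tau$, and $\xi=\pm1$ with probability $(1-\tau)/2$ each. The class is 1 if $s=1,\ \xi\ne0$ or if $s=-1,\ \xi=0$. Otherwise it is 2.

**Proposition 6.2.** *Let $0<\tau\le c/3$, and let every layer minimize (2), with any width $d\ge2$ and with or without skip connections. Then at every depth the classification error is $\tau$ and*

$$
NC_1=\frac{4\tau(1-\tau)}{(1-2\tau)^2}.
$$

*In contrast, for $d\ge6$ there are first layers arbitrarily close to optimal after which every admissible second layer is exactly collapsed.*

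For odd $n$ and $\tau=1/n$, this is a training set whose complexity $\mathcal C$ is bounded independently of $n$. It fails to collapse once $c\ge3/n$. Hence the order $1/n$ in Theorem 5.2 is sharp.

The example also offers a mechanism for an observation in the appendix of Tirer et al. (2023), made with the cross-entropy loss. There, training each layer for more epochs worsened the NC1 metric of the deep layers. In our example, a fully optimized layer discards information that only later layers could use. Y. Wang et al. (2021) documented such information loss empirically.

## 7. Conclusion

For batch-normalized ReLU layers trained one at a time, linear separability does the work that the UFM assigns to free features. A persistent margin leads to exact collapse with only $K$ neurons per layer. When the margin is lost on a small fraction of the data, that fraction sets the plateau.

Our results assume the MSE loss, balanced classes, full-batch normalization statistics and small weight decay. They cover exact layer-wise minimization and descent from an explicit initialization, but not gradient descent from random initialization. The quantity that decreases monotonically is the excess, which bounds the NC metrics. In plain networks, persistence of the margin is a hypothesis until the threshold in Corollary 4.3 is reached. Whether Theorem 4.2 has an analogue for the cross-entropy loss remains open.

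## A. Proof of Lemma 3.1

Since $\langle y,y\rangle=I_K$,

$$
\begin{aligned}
\|f-y\|^2&=\|f-(1-c)y\|^2-2c\operatorname{Tr}\langle f,y\rangle+K(2c-c^2),\\
\|h-W^\top y\|^2&=\|h\|^2-2\operatorname{Tr}\langle f,y\rangle+\|W\|_F^2 .
\end{aligned}
$$

Together with $\|z\|^2=\|h\|^2+\|z_-\|^2$, these give (3).

Let $\delta=\sqrt{\mathcal E/c}\le0.1$. Splitting $h$ and $f$ into class means and within-class deviations, we get from (3) that

$$
K\operatorname{Tr}\Sigma_W+\|M-W^\top\|_F^2\le\delta^2,\qquad\|WM-(1-c)I\|_F\le\sqrt c\,\delta\le\delta/4 .
$$

Hence $NC_3\le\delta$ and $NC_2\le\delta/4+\delta\|M\|_{op}$. The latter implies $\|M\|_{op}^2\le1.025+0.1\|M\|_{op}$, so $\|M\|_{op}\le1.1$ and $NC_2\le1.35\delta$. It follows that $M^\top M\succeq0.8I$, and therefore

$$
K\operatorname{Tr}\Sigma_B=\|M(I-\mathbf 1\mathbf 1^\top/K)\|_F^2\ge0.8(K-1).
$$

Thus $NC_1\le2\delta^2$. ∎

## B. Proof of Theorem 4.2

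Let $p$ be the projection of $y$ onto $S^K$, and put

$$
G=\langle p,p\rangle=\langle p,y\rangle,\qquad e=\|y-p\|^2,\qquad\nu=\|p_-\| .
$$

The matrix $I-G=\langle y-p,y-p\rangle$ has eigenvalues in $[0,1]$ and trace $e$. Because $S$ contains the constants, $\sum_kp_k=1$ and $e\le K-1$.

Choose a random vector $q$ with $\langle q,q\rangle=I_K$ and $p=G^{1/2}q$. If $G$ is invertible, then $q=G^{-1/2}p$. In general, pass to an eigenbasis of $G$, normalize the nonzero coordinates of $p$, and complete them to an orthonormal system.

For a pair $(W,z)$, define

$$
D=\|f-p+cq\|^2+c\|h-W^\top q\|^2+c\|z_-\|^2 .
$$

The first lemma compares the current layer with the reference layer. It does not use separability.

**Lemma B.1.** *We have*

$$
\mathcal E^{\rm ref}(S)\le(1-c)e-\tfrac12\nu^2 .\tag{5}
$$

*If the coordinates of $h=\sigma(z)$ lie in $S$, then*

$$
(1-c)^2e\le\mathcal E\le e+D\tag{6}
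$$

*and*

$$
\mathcal E-\mathcal E^{\rm ref}(S)\ge D+\tfrac12\nu^2-ce^2 .\tag{7}
$$

*Proof.* The $k$-th output of the reference layer is $\sigma(\alpha_kp_k)$. Since $y_k\ge0$,

$$
\begin{aligned}
\|\sigma(\alpha_kp_k)-y_k\|^2&\le\|\alpha_kp_k-y_k\|^2-\alpha_k^2\|(p_k)_-\|^2\\
&\le\|y_k-p_k\|^2+c^2-\tfrac12\|(p_k)_-\|^2 .
\end{aligned}
$$

The penalty of this neuron is $2c\alpha_k\|p_k\|=2c\|p_k\|-2c^2$. Also, $2\|p_k\|\le1+G_{kk}$, so $2\sum_k\|p_k\|\le2K-e$. Summing over $k$ and subtracting $K(2c-c^2)$ gives (5).

Now suppose that $h\in S^d$. Then $f\in S^K$, so the first term of (3) is at least $(1-c)^2e$. Moreover, $\|f-y\|^2=e+\|f-p\|^2$. Expanding the squares in $D$ gives

$$
D=\|f-p\|^2+c\|W\|_F^2+c\|z\|^2-2c\operatorname{Tr}G^{1/2}+Kc^2 .
$$

Therefore

$$
\mathcal E=e+2c\,(\operatorname{Tr}G^{1/2}-K)+D .
$$

As $G\preceq I$, this completes the proof of (6).

For $t\in[0,1]$ we have $\sqrt{1-t}\ge1-t/2-t^2/2$. Apply this to the eigenvalues of $I-G$, whose squares sum to at most $e^2$. We obtain $\mathcal E\ge(1-c)e-ce^2+D$. Subtracting (5) proves (7). ∎

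The second lemma shows that a margin forces negative scores.

**Lemma B.2.** *If $S$ has margin $\gamma$, then $\nu\ge\gamma e/K$. On a training set, also $\nu^2\ge\gamma^2e/(8K^2n)$.*

*Proof.* For any $g\in S^K$, put $m_k=g_\kappa-g_k$. The residual $y-p$ is orthogonal to $g$, and $\sum_kp_k=1$. Hence

$$
\mathbb E\sum_{k\ne\kappa}p_km_k=\mathbb E[(y-p)^\top g]=0,\qquad\mathbb E\sum_{k\ne\kappa}p_k=1-\frac{\operatorname{Tr}G}K=\frac eK .\tag{8}
$$

Since $\sum_km_k^2\le\sum_{j<k}(g_j-g_k)^2\le K|g|^2$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\sum_{k\ne\kappa}(p_k)_-|m_k|\le\nu\,(\mathbb E|g|^2)^{1/2}.\tag{9}
$$

Take $g$ from Definition 4.1, so that $m_k\ge\gamma$ for $k\ne\kappa$. Then

$$
\frac{\gamma e}K=\mathbb E\sum_{k\ne\kappa}p_k(\gamma-m_k)\le\mathbb E\sum_{k\ne\kappa}(p_k)_-m_k\le\nu .
$$

For the second claim, let $u=\sum_{k\ne\kappa}|p_k|$. By (8) and (9),

$$
\gamma\,\mathbb Eu\le\mathbb E\sum_{k\ne\kappa}|p_k|m_k=2\,\mathbb E\sum_{k\ne\kappa}(p_k)_-m_k\le2\nu .
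$$

Since $1-p_\kappa=\sum_{k\ne\kappa}p_k$, we have $|y-p|^2\le2u^2$. On $Kn$ equally weighted samples, $\mathbb Eu^2\le Kn(\mathbb Eu)^2$. Thus $e\le2K\,\mathbb Eu^2\le8K^2n\nu^2/\gamma^2$. ∎

We will also use the following implication:

$$
0\le\mathcal E\le\min\{K,\,e+D\}\ \text{ and }\ 0<a\le\tfrac1{2K}\quad\Longrightarrow\quad D+ae^2\ge a\mathcal E^2 .\tag{10}
$$

It is clear if $e\ge\mathcal E$. Otherwise, $a(\mathcal E^2-e^2)\le2aK(\mathcal E-e)\le D$.

To prove the theorem, note that $c\le\gamma^2/(4K^2)$ and Lemma B.2 give $ce^2\le\nu^2/4$. By (7),

$$
\mathcal E-\mathcal E^{\rm ref}(S)\ge D+\nu^2/4 .
$$

The right side is at least $D+\gamma^2e^2/(4K^2)$, and (10) gives the first claim. On a training set it is also at least $D+\gamma^2e/(32K^2n)$, and $\mathcal E\le e+D$ gives the second. ∎

## C. Proof of Corollary 4.3

By (5) and monotonicity, $\mathcal E_j\le K$ for all $j\ge1$. So Theorem 4.2 applies at each of the $m$ layers with margin $\gamma$, and the excess does not increase at the others. This gives the geometric bound.

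For the other bound, we may assume $\mathcal E_{\ell+1}>0$. With $a=\gamma^2/(4K^2)$, the inequality $\mathcal E_{j+1}\le\mathcal E_j-a\mathcal E_j^2$ implies $1/\mathcal E_{j+1}\ge1/\mathcal E_j+a$. Summing gives $1/\mathcal E_{\ell+1}\ge am$.

Item 1 holds because $S_0\subseteq S_\ell$.

For item 2, let $\ell\ge j$. By (3), every sample satisfies $|f_\ell-(1-c)y|^2\le n\mathcal E_\ell\le1/16$. Hence $g=\frac45f_\ell$ has $|g|\le1$. Since $c\le1/64$, for $k\neq\kappa$ we get

$$
g_\kappa-g_k\ge\tfrac45\big(\tfrac{63}{64}-\tfrac{\sqrt2}4\big)>\tfrac12 .
$$

For item 3, sufficiency follows from the bounds above and Lemma 3.1. Conversely, if the three metrics tend to zero, then $f_\ell\to(1-c)y$ on every sample. Subtract from $f_\ell$ the average of its coordinates, and normalize the result so that $\mathbb E|g|^2=1$. The differences $g_\kappa-g_k$ tend to $\sqrt{K/(K-1)}>1$. So $S_\ell$ eventually has margin $1\ge2K\sqrt c$. ∎

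## D. Proof of Theorem 5.1

We use the notation of Appendix B with $S=S_\ell$, and drop the index $\ell$. The assumptions give $K\sqrt c\le1/20$ and $c\le1/1600$. The norms $\|W\|_F$ and $\|h\|$ stay bounded, because $J$ does not increase.

Since $\mathcal E_\ell-\mathcal E_{\ell+1}\to0$, admissibility and (7) give

$$
D+\tfrac12\nu^2\le ce^2+o(1).\tag{11}
$$

By (5) and (6),

$$
\mathcal E_\infty\le e\le1.002\,\mathcal E_\infty+o(1).\tag{12}
$$

We also use $\|p-q\|=\|I-G^{1/2}\|_F\le\|I-G\|_F\le e$.

**Lower bound on $\mathcal E_\infty$.** Let $A$ be the event defining $\varepsilon=\varepsilon_\ell(\gamma)$. On $A$,

$$
|f-(1-c)y|^2\ge(1-c-\gamma)^2/2\ge1/9 .
$$

By (3), $\mathcal E_\ell\ge K\varepsilon/9$.

**Upper bound on $\mathcal E_\infty$.** Put

$$
\omega=f-(1-c)p=(f-p+cq)+c(p-q).
$$

By (11),

$$
\nu\le\sqrt{2c}\,e+o(1),\qquad\|\omega\|\le2\sqrt c\,e+o(1).\tag{13}
$$

In particular, $\mathbb E|f|^2\le4$ for large $\ell$. Apply (8) and (9) with $g=f$:

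$$
\frac{\gamma e}K=\mathbb E\sum_{k\ne\kappa}p_k(\gamma-m_k)\le\mathbb E\sum_{k\ne\kappa}\sigma(p_k)\,\sigma(\gamma-m_k)+2\nu .
$$

The last sum vanishes outside $A$. To bound it on $A$, let $t=\sum_k(p_k)_-$. Then $\sum_k\sigma(p_k)=1+t$, $\sum_k|p_k|=1+2t$ and $\mathbb Et^2\le\nu^2$. Hence $\sigma(\gamma-m_k)\le2(1+t)+\sqrt2|\omega|$, and the sum is at most

$$
2(1+t)^2+\sqrt2(1+t)|\omega|\le\tfrac52(1+t)^2+|\omega|^2\le5+5t^2+|\omega|^2 .
$$

Using (13) and $\sqrt c\,e\le1/20$, we conclude that

$$
\frac{\gamma e}K\le5\varepsilon+5\nu^2+\frac{\|\omega\|^2}K+2\nu\le5\varepsilon+4\sqrt c\,e+o(1).
$$

Since $4\sqrt c\le0.4\gamma/K$, this gives $e\le9K\varepsilon/\gamma+o(1)$. The claim follows from (12).

**The NC metrics.** Assume $\mathcal E_\infty\le1/20$. In the rest of the proof, inequalities hold up to additive $o(1)$ terms.

By (12), $e\le0.0501$. So $G$ is invertible, $q\in S^K$, and $\langle q,y\rangle=G^{1/2}$. Let $v=h-W^\top q$. By (11), $\|v\|\le e$ and $\|f-p+cq\|\le\sqrt c\,e$. Computing $\langle f,q\rangle$ in two ways gives

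$$
WW^\top-(1-c)I=(G^{1/2}-I)+\langle f-p+cq,q\rangle-W\langle v,q\rangle .
$$

By Bessel's inequality, the Frobenius norm of the right side is at most $(1.025+\|W\|_{op})e$. This first gives $\|W\|_{op}\le1.06$, and then $\|WW^\top-(1-c)I\|_F\le2.1e$. Thus the $K$ singular values of $W$ lie in $[0.94,1.06]$.

Next, $M=W^\top G^{1/2}+\langle v,y\rangle$, so $NC_3\le2.1e$. The singular values of $M$ therefore lie in $[0.83,1.17]$, and

$$
NC_2\le2.1e+(1.17+1.06)\cdot2.1e\le6.8e .
$$

Finally, $K\operatorname{Tr}\Sigma_W=\|h-My\|^2$, where

$$
h-My=W^\top(q-G^{1/2}y)+\big(v-\langle v,y\rangle y\big).
$$

Here $\|q-G^{1/2}y\|^2=K-\operatorname{Tr}G=e$, and the second summand has norm at most $e\le0.224\sqrt e$. Hence

$$
0.5e\le K\operatorname{Tr}\Sigma_W\le1.7e,\qquad0.68(K-1)\le K\operatorname{Tr}\Sigma_B\le1.37(K-1).
$$

Taking the ratio and using (12) completes the proof. ∎

## E. Proof of Theorem 5.2

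By Bessel's inequality, $K=\sum_jv_j^\top\langle y,\sigma(\zeta_j)\rangle\le\mathcal C$. In particular, $c\le1/(24K^2)$.

**Case 1.** Rescale each term of (4) so that $|v_j|=\|\zeta_j\|$. This gives a layer with $J\le2c\mathcal C$. The features of the optimal wide layer therefore have least-squares error $e\le2c\mathcal C$. By (5) and monotonicity, every later excess is at most $2c\mathcal C$.

**Case 2.** We add one neuron to the reference layer on $S_\ell$, as in greedy approximation (Barron, 1993). By (4),

$$
e=\operatorname{Tr}\langle y-p,y\rangle=\sum_jv_j^\top\langle y-p,\sigma(\zeta_j)\rangle .
$$

So some $\zeta\in S_0\subseteq S_\ell$ with $\|\zeta\|=1$ satisfies $|\langle y-p,\sigma(\zeta)\rangle|\ge e/\mathcal C$.

Let $\phi_k=\alpha_kp_k$. The residual of the reference layer is

$$
y-\sigma(\phi)=(y-p)+(p-\phi)-\phi_- ,
$$

where $\|p-\phi\|=c\sqrt K$ and $\|\phi_-\|\le\nu$. Hence $b=\langle y-\sigma(\phi),\sigma(\zeta)\rangle$ satisfies

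$$
|b|-c\ge\eta-\nu,\qquad\text{where }\ \eta=e/\mathcal C-2c\sqrt K .
$$

If $t=|b|-c$ is positive, add a neuron with pre-activation $\sqrt t\,\zeta$ and classifier column $\sqrt t\,b/|b|$. This changes $J$ by at most $-2t|b|+t^2+2ct=-t^2$. The optimal layer does at least as well, so (7) gives

$$
\mathcal E_\ell-\mathcal E_{\ell+1}\ge D+\tfrac12\nu^2+\sigma(\eta-\nu)^2-ce^2\ge D+\tfrac13\sigma(\eta)^2-ce^2 .
$$

If $e<4\sqrt Kc\,\mathcal C$ at some layer, then by (5) all later excesses are below $4\sqrt Kc\,\mathcal C$. At every other layer, $\eta\ge e/(2\mathcal C)$. Using $c\le1/(24\mathcal C^2)$ and (10), we get

$$
\mathcal E_\ell-\mathcal E_{\ell+1}\ge D+\frac{e^2}{24\mathcal C^2}\ge\frac{\mathcal E_\ell^2}{24\mathcal C^2}.
$$

The stated bound follows by summing reciprocals, as in Appendix C.

In both cases, if $c\,\mathcal C\le1/(64\sqrt Kn)$, then $\mathcal E_{\ell+1}\le1/(16n)$ for $\ell\ge384n\mathcal C^2$. Corollary 4.3 and Lemma 3.1 then give geometric convergence. ∎

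## F. Proofs for the Examples

### F.1. Proof of Proposition 6.1

Let $\tau=1/n$. We show by induction that $S_\ell$ is invariant under $x\mapsto-x$, and that its odd part is spanned by a function $o_\ell$ with $o_\ell(1)=1$ and $o_\ell(1/2)=u_\ell\in[1/2,1)$. This holds for $S_0$, with $u_0=1/2$.

Write $u=u_\ell$. Since $y_{1,2}=(1\pm\operatorname{sign}x)/2$, the least-squares scores are

$$
p_{1,2}=\frac{1\pm\theta o_\ell}2,\qquad\theta=\frac{1-\tau+\tau u}{1-\tau+\tau u^2}.
$$

Here $\theta\ge1\ge\theta u$. The space $S_{\ell+1}$ is spanned by $1$, $\sigma(p_1)$ and $\sigma(p_2)$, so it is again invariant. Its odd part is spanned by $\sigma(p_1)-\sigma(p_2)$. This function equals $(1+\theta)/2$ at $x=1$ and $\theta u$ at $x=1/2$. Thus

$$
0\le u_{\ell+1}-u=u\,\frac{\theta-1}{\theta+1}\le\frac{\tau(1-u)}{2(1-\tau)}\le\tau(1-u).
$$

This completes the induction and gives $1-u_\ell\ge(1-\tau)^\ell/2$.

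The classifier $g=(o_\ell,-o_\ell)/\sqrt2$ shows that $S_\ell$ has margin $1/2$. Admissibility then follows from Theorem 4.2. Finally, the least-squares error on $S_\ell$ is

$$
e=\mathbb E(\operatorname{sign}x-\theta o_\ell)^2=\frac{\tau(1-\tau)(1-u_\ell)^2}{1-\tau+\tau u_\ell^2}\ge\frac\tau4(1-\tau)^{2\ell+1},
$$

and (6) gives the claim. ∎

### F.2. Proof of Proposition 6.2

We use a dual certificate, as is standard for one hidden layer (Bach, 2017). Set

$$
\chi=\begin{pmatrix}\mathbb 1_{s=1}\\ \mathbb 1_{s=-1}\end{pmatrix},\qquad T=\begin{pmatrix}1-\tau&\tau\\ \tau&1-\tau\end{pmatrix},\qquad f^*=(T-cI)\chi,\qquad\rho=y-f^* .
$$

Note that $\langle\chi,\chi\rangle=I$ and $\mathbb E[y\mid s]=T\chi$.

**Claim.** *Every $\zeta\in S_0$ satisfies $|\langle\rho,\sigma(\zeta)\rangle|\le c\|\zeta\|$, strictly if $\zeta$ depends on $\xi$.*

Index the events $s=1$ and $s=-1$ by $i=1,2$. On event $i$, write $\zeta=b_i+t\xi$, and let $\mu_i$ be the conditional mean of $\sigma(\zeta)$. Put

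$$
\delta_i=\frac{\sigma(b_i+t)+\sigma(b_i-t)}2-\sigma(b_i)=\frac{\sigma(|t|-|b_i|)}2 .
$$

A direct computation gives

$$
\langle\rho,\sigma(\zeta)\rangle=c\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix}+\tau(1-\tau)(\delta_1-\delta_2)\begin{pmatrix}1\\-1\end{pmatrix}.
$$

We have $0\le\delta_i\le|t|/2$ and $\mu_i\ge0$. Also, $\mu_i\le|t|$ whenever $\delta_i>0$. Therefore

$$
(\delta_1-\delta_2)(\mu_1-\mu_2)\le t^2,\qquad(\delta_1-\delta_2)^2\le t^2/4 .
$$

Conditionally on event $i$,

$$
\mathbb E\zeta^2-\mu_i^2\ge\operatorname{Var}\sigma(\zeta)+\operatorname{Var}\zeta_-\ge\tfrac12\operatorname{Var}\zeta=\tfrac12(1-\tau)t^2 .
$$

Combining these bounds,

$$
|\langle\rho,\sigma(\zeta)\rangle|^2\le c^2\|\zeta\|^2-(1-\tau)\,t^2\,\big(c^2-2c\tau-\tau^2/2\big).
$$

The last factor is positive for $\tau\le c/3$, which proves the claim.

Now let $w_j$ denote the columns of $W$. For any layer,

$$
J=\|\rho\|^2+2\operatorname{Tr}\langle f^*,\rho\rangle+\|f-f^*\|^2+\sum_j\Big(c|w_j|^2+c\|z_j\|^2-2w_j^\top\langle\rho,\sigma(z_j)\rangle\Big).
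$$

If all $z_j$ lie in $S_0$, the claim shows that each summand is nonnegative. It is positive when $z_j$ depends on $\xi$.

The matrix $(T-cI)^{1/2}$ has nonnegative entries. The choice $W=(T-cI)^{1/2}$ and $z=W\chi$ gives $f=f^*$ and makes all the summands vanish. Hence every minimizer has $f=f^*$, and its features depend only on $s$.

The next space then contains the coordinates of $\chi$ and is contained in $S_0$. So the same argument applies at every layer. The output $f^*$ classifies by $s$ and has error $\tau$. Any nonconstant function of $s$ has

$$
NC_1=\frac{1-(1-2\tau)^2}{(1-2\tau)^2}=\frac{4\tau(1-\tau)}{(1-2\tau)^2}.
$$

For the last statement, add the four neurons $\delta\,\sigma(\pm\xi\pm s-1)$ to the two-neuron minimizer, with zero classifier weights. This raises $J$ by $O(\delta^2)$. These neurons are multiples of the indicators of the four inputs with $\xi\ne0$, so $S_1$ contains every function of the six inputs. Thus $e=0$ on $S_1$, and (5) gives $\mathcal E_2=0$. ∎
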